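\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf Approximation Thresholds for Hitting Colorful Copies of a Pattern
under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of destroying all colorful copies of a fixed connected
pattern $F$. Assume the Unique Games Conjecture and $NP\not\subseteq BPP$.
For vertex deletion and every graph or hypergraph $F$ with at least two
vertices, the optimal approximation ratio is half the number of non-cut
vertices of $F$. For weighted edge deletion and every graph $F$ with at least
two edges and no cut vertex on a triangle, it is half the largest size of an
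asteroidal set of edges. If a cut vertex lies on a triangle, we determine the
ratio within a factor of four. The same statements hold unconditionally for
the integrality gap of the covering LP.
\end{abstract}

\section{Introduction}
Let $F$ be a fixed graph or hypergraph, and let the vertices of an input $G$
be colored by the vertices of $F$. We want to delete vertices, or edges, of
minimum total weight so that no correctly colored copy of $F$ remains. This is
a Vertex Cover problem in a $k$-partite $k$-uniform hypergraph, where $k$
counts the vertices, or the edges, of $F$.

If $F$ is a single edge of size $k$, the vertex version is the general
$k$-partite problem. Lov\'asz~\cite{L75} rounded its LP relaxation within a
factor $\frac k2$. Aharoni, Holzman and Krivelevich~\cite{AHK} found a matching
integrality gap, and Guruswami, Sachdeva and Saket~\cite{GSS}, using
\cite{KMTV}, proved matching hardness under the Unique Games Conjecture
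(UGC)~\cite{K02}. If $F$ is a path, Menger's theorem solves the problem exactly
for every $k$.

Karpinski, Schmied and Viehmann~\cite{KSV} showed that one restriction of the
hypergraph, density, leads to a ratio below $\frac k2$. They asked for lower
bounds tied more closely to the integrality gap of Lov\'asz's LP. We take up
the corresponding questions for the restriction imposed by a pattern.

The colorful problem was studied on graphs of bounded treewidth in~\cite{CMPP}.
In database theory it is a case of the resilience of self-join-free queries.
Freire et al.~\cite{FGIM} characterized the $NP$-hard queries by a structure
called a triad, and Makhija and Gatterbauer~\cite{MG} studied the LP
relaxation. For uncolored copies, Guruswami and Lee~\cite{GL} proved strong
hardness of vertex deletion for $2$-connected patterns, and posed tight bounds
for edge deletion as an open problem. Partial results on patterns with cut
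vertices appear in~\cite{BEH,LW}. Guruswami and Sandeep~\cite{GS} pointed out
the lack of hardness techniques for covering by edges.

In this paper, we find the optimal ratio of the colorful problem under the UGC
for all connected patterns in the vertex version, and for a class containing
all $2$-connected and all connected triangle-free graphs in the weighted edge
version.

\section{Definitions and Notations}
A \emph{pattern} is a connected hypergraph $F$ with at least two vertices. It
is always fixed. Components and cut vertices refer to the graph in which two
vertices are adjacent when they share an edge. An \emph{instance} $G$ has
disjoint classes $V_v$, $v\in V(F)$, and for every $e\in E(F)$ a set of edges
with one vertex in each $V_v$, $v\in e$. A \emph{copy} is a choice
$\phi(v)\in V_v$ that maps every edge of $F$ to an edge of $G$.

In \emph{$F$-Vertex Deletion}, the \emph{elements} are the vertices of $F$ and
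the \emph{items} are the vertices of $G$. In \emph{$F$-Edge Deletion}, $F$ is a
simple graph with at least two edges, and elements and items are edges. Items
have nonnegative weights. We write $\tau(G)$ for the least weight of a set of
items meeting all copies. The \emph{covering LP} gives every item $t$ a value
$x(t)\ge0$, and requires that the sum $x(\phi)$ over the items of each copy be
at least $1$. Its optimum is $\tau^*(G)$. We use $\tau$ and $\tau^*$ also for
vertex covers of hypergraphs. A hypergraph is \emph{linear} if two edges share
at most one vertex.

Let $V(e)$ be the vertex set of an element $e$. A set $A$ of elements is
\emph{asteroidal} if, for every $e\in A$, one component of $F-V(e)$ meets all
other members of $A$. Asteroidal triples are essentially the triads
of~\cite{FGIM}. We write $\an(F)$ for the largest size of an asteroidal set of
edges, and $\ell(F)$ for the number of non-cut vertices. Both numbers are at
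least $2$, and the non-cut vertices form an asteroidal set.

\section{Our Results}
We round the covering LP with ratio
$$\frac{\ell(F)}2$$
for $F$-Vertex Deletion and every pattern $F$, and with ratio
$$\frac{\an(F)}2$$
for $F$-Edge Deletion whenever no cut vertex of $F$ lies on a triangle. The
first bound contains the theorems of K\H{o}nig and Lov\'asz and the layered
case of Menger's theorem.

Both ratios are exactly the integrality gaps, and neither can be improved by a
constant if the UGC holds and $NP\not\subseteq BPP$. A proof of the UGC has been
announced in a recent preprint~\cite{O26}. We keep it as an explicit
assumption, which enters only in Lemma~\ref{lem:base}.

If a cut vertex lies on a triangle, we place the ratio for edge deletion
between $\an(F)/2$ and $2\an(F)$, but do not determine it. This exception is
necessary: for some such graphs we prove hardness up to $\frac34\an(F)$.

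\section{Approximation Algorithm}
\begin{theorem}\label{thm:alg}
A solution of weight at most $\rho\,\tau^*(G)$ can be found in polynomial time,
where
\begin{enumerate}
\item $\rho=\ell(F)/2$ for $F$-Vertex Deletion;
\item $\rho=\an(F)/2$ for $F$-Edge Deletion, if no cut vertex of $F$ lies on a
triangle;
\item $\rho=2\an(F)$ for $F$-Edge Deletion in general.
\end{enumerate}
\end{theorem}

Discard everything that lies in no copy, and let $x$ be $\rho$ times an optimal
LP solution. Thus $x(\phi)\ge\rho$ for all copies. A random deletion rule is
\emph{bounded} if it deletes each item $t$ with probability at most $x(t)$. We
need a bounded rule under which no copy survives. Events of probability zero
are ignored.

The idea is that an element which separates the pattern needs no random
threshold of its own. It can compare the sum of the thresholds behind it with
the cheapest partial copy behind it. This works if that sum is spread out,
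while the sum of all thresholds has to be constant. We express both
requirements by vectors.

Choose $\omega$ uniformly on the unit sphere of $\mathbb R^3$. For a unit
vector $\n$, put $U(\n)=(1+\langle\omega,\n\rangle)/2$. By Archimedes' theorem,
\begin{equation}\label{eq:arch}
\sum_{i=1}^T U(\n_i)\ \text{ is uniform on an interval with center $T/2$ and
length }\Big\|\sum_i\n_i\Big\|.
\end{equation}
This coupling is familiar from the Colonel Blotto game~\cite{GW}. We also use
the \emph{polygon fact}: if none of the numbers $m_i\ge0$ exceeds half their
sum, there are unit vectors with $\sum_i m_i\n_i=0$.

All our rules compare linear forms in $\omega$ with polynomially many numbers.
The vectors depend only on $F$ and can be taken algebraic. Trying one $\omega$
in each cell of the resulting arrangement removes the randomness.

\subsection{Nested Separators}
A \emph{layout} of a pattern $B$ consists of the following data.
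\begin{itemize}
\item[(L1)] The elements are divided into \emph{free} elements and
\emph{separators}. Each separator $f$ has a \emph{far set} $C_f$, which is a
union of components of $B-V(f)$. Let $K_f$ be the set of elements meeting
$C_f$. For separators $f\ne g$, either $f\in K_g$ and $C_f\subseteq C_g$, or
vice versa, or $K_f\cup\{f\}$ and $K_g\cup\{g\}$ are disjoint.
\item[(L2)] There are $T$ \emph{tokens}, carrying unit vectors with sum zero.
Each is placed on a free element or on a vertex. Some vertices are
\emph{terminals}. A terminal $w$ \emph{owns} $m_w\ge1$ tokens, all with the
same vector $\n_w$, placed on $w$ or on edges at $w$. Every free element has at
least one token. Its tokens have the same vector, and the same owner or none.
\item[(L3)] A vertex set \emph{holds} the tokens on its vertices and on the
elements meeting it. The \emph{tokens of $f$} are those held by $C_f$. For one
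outermost separator $f$, we may add the tokens placed on one vertex of $f$. For
every separator, the vectors of its tokens have a sum of length at least $1$.
\end{itemize}

\begin{lemma}\label{lem:round}
Fix a layout of $B$ and, for each terminal, a function $d_w:V_w\to\mathbb R$.
Suppose that $x(\phi)+\sum_w d_w(\phi(w))\ge T/2$ for every copy $\phi$ of $B$.
Then there is a bounded rule under which every surviving copy satisfies
$d_w(\phi(w))\ge m_wU(\n_w)$ for some terminal $w$.
\end{lemma}
\begin{proof}
Under a copy $\phi$, the \emph{slack} of a token with vector $\n$ is
$U(\n)-d_w(\phi(w))/m_w$ if $w$ owns it, and $U(\n)$ if it has no owner. For an
item $t$ of a free element $e$, let $S(t)$ be the total slack on $e$ when
$\phi(e)=t$. For an item $t$ of a separator $f$, let
$$S(t)=\max_{\phi:\ \phi(f)=t}\Big(\text{total slack of the tokens of $f$}
-\sum_{e\in K_f}x(\phi(e))\Big).$$
Delete $t$ if $0<S(t)\le x(t)$. By~\eqref{eq:arch}, $S(t)$ is uniform on an
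interval of length at least $1$, so the rule is bounded.

Suppose that $\phi$ survives and all its slacks are positive. Then
$S(\phi(e))>x(\phi(e))$ for every free $e$. We prove the same for a separator
$f$ by induction on $|K_f|$. For each outermost separator $g$ within $K_f$,
replace $\phi$ on $C_g$ by a copy attaining $S(\phi(g))$. The set $C_g$ is
attached only through $V(g)$, so by (L1) these replacements are compatible.
They give a copy that still maps $f$ to $\phi(f)$. In this copy, slack exceeds
$x$-value on each $K_g\cup\{g\}$ and on each remaining free element of $K_f$,
and all remaining tokens have positive slack. Hence $S(\phi(f))>0$. Since
$\phi(f)$ was not deleted, $S(\phi(f))>x(\phi(f))$.

The same replacement for the outermost separators of $B$ gives a copy $\phi'$
whose total slack $T/2-\sum_w d_w(\phi'(w))$ exceeds $x(\phi')$. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(1)]
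Fix a non-cut vertex $r$. The separators are the cut vertices, and $C_v$
consists of the components of $F-v$ that miss $r$. These sets satisfy (L1).
Place one token on each non-cut vertex. There are no terminals.

The sets of tokens held by the $C_v$ are nonempty and laminar. Refine them to a
binary tree whose leaves are the tokens other than the one on $r$. Give that
token a vector $\n$, and give the root of the tree $-\n$. Going down the tree,
write each unit vector as a sum of two unit vectors. This is a layout with
$T=\ell(F)$. By Lemma~\ref{lem:round}, no copy survives.
\end{proof}

\subsection{Edges of One Block}
Let $B$ be a $2$-connected graph. Its free elements are the edges $e$ for which
$B-V(e)$ is connected. We call the other edges \emph{chords}; they are the
separators.

\begin{lemma}\label{lem:count}
Let $yz$ be a chord, let $C$ be a component of $B-\{y,z\}$, and let $y$ have
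$r$ free edges into $C$. Then at least $(r+1)/2$ free edges meet $C$ and avoid
$y$. If any vertex $y$ has $r$ free edges in total, then at least $r/2$ free
edges avoid $y$. If $y$ lies on no triangle, these bounds improve to $r+1$ and
$r$.
\end{lemma}
\begin{proof}
We first show by induction on $|C|$ that each end $y$ of the chord has a free
edge into $C$. Take a neighbor $y'\in C$ of $y$. The graph $B-C-y$ is
connected. So if $yy'$ is a chord, some component of $B-\{y,y'\}$ lies inside
$C-y'$, and the induction applies. It follows that every vertex lies on at
least two free edges.

Hence $z$, and each of the $r$ vertices of $C$ joined to $y$ by a free edge,
lies on a free edge that meets $C$ and avoids $y$. One edge serves at most two
of these $r+1$ neighbors of $y$, and only one if $y$ lies on no triangle. The
second bound is obtained in the same way.
\end{proof}

We need a way to satisfy (L1). Let $f\ne g$ be chords. A component of $B-V(f)$
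is adjacent to both ends of $f$. If it misses $V(g)$, it therefore lies in the
component of $B-V(g)$ containing $V(f)\setminus V(g)$. So (L1) holds unless two
chords meet each other's far sets.

Now take a property of vertex sets that passes to supersets. Suppose that for
each chord exactly one component, the \emph{near} one, has this property, and
let the far set consist of all other components. If $f$ meets $C_g$, then the
near component of $g$ misses $V(f)$. It lies in the component of $B-V(f)$ that
meets $g$, which is thus near. So $g$ does not meet $C_f$, and (L1) holds.

\begin{lemma}\label{lem:block}
Let terminals $w$ of $B$ be given, none on a triangle, with integers $m_w\ge1$.
Let $T$ be an integer such that $T\ge2m_w$ for all $w$ and, for every set $W$
of terminals,
\begin{equation}\label{eq:hall}
\sum_{w\in W}m_w+|\{\text{free edges avoiding }W\}|\le T.
\end{equation}
Then $B$ has a layout with these parameters.
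\end{lemma}
\begin{proof}
\emph{Tokens.} Assign as many free edges as possible to terminals among their
ends, at most $m_w$ to $w$. By the deficiency form of Hall's theorem
and~\eqref{eq:hall}, at most $T-\sum_w m_w$ stay unassigned. Put one token on
every free edge, owned by the assigned terminal if there is one. Put the other
tokens of $w$ on $w$. Add unowned tokens on any vertex until there are $T$.

\emph{Far sets.} Suppose that every chord has a component holding more than
$T/2$ tokens. Take that component as the near one, and call the far sets of the
outermost chords \emph{lobes}. Otherwise, let $e$ be a chord with no such
component. The lobes are then the components of $B-V(e)$, and $C_e$ is one of
them. For every other chord, the near component is the one meeting $e$; thus
$e$ meets no far set.

In both cases (L1) holds. The lobes hold disjoint sets of at most $T/2$ tokens
each. Every lobe is attached at a chord whose ends lie in no lobe. Every other
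chord is \emph{inner}: it meets a lobe that contains its far set.

\emph{Classes.} Suppose that a lobe attached at $yz$ holds $j$ tokens of $y$,
$j'$ tokens of $z$, and $c$ other tokens. Lemma~\ref{lem:count} gives $c+j'>j$
and $c+j>j'$, that is,
\begin{equation}\label{eq:lobe}
c\ge|j-j'|+1.
\end{equation}
These $c$ tokens form one \emph{class}. Each vertex $y$ outside the lobes has
the class of the $m_y$ tokens it owns, where $m_y=0$ for a non-terminal. Each
remaining token is a class by itself. All classes have size at most $T/2$, and
we will give all tokens of a class the same vector.

This already ensures (L3) for inner chords. Such a chord has at most one end
$y$ outside its lobe. Its tokens belong to the class of the lobe or to that of
$y$, and by Lemma~\ref{lem:count} the former are a strict majority. It remains
to give the tokens held by each lobe a sum of length at least $1$.

\emph{Vectors.} By~\eqref{eq:lobe}, a lobe attached at $yz$ has this property
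if its vector is $\n_y$ or $\n_z$, and also if $\n_y=-\n_z$. Merge the class of
each lobe with the class of one end of its chord. If no merged class exceeds
$T/2$, the polygon fact finishes the proof.

Otherwise there is a vertex $y$ such that the lobes attached at chords through
$y$ have class sizes $c_1\ge\dots\ge c_q$ with $m_y+\sum_i c_i>T/2$. Give the
other $R=T-m_y-\sum_i c_i$ tokens a common vector $\n'$. This settles all other
lobes. Since $m_y,R\le T/2$, we have $|m_y-R|\le\sum_i c_i$. If also
$c_1\le|m_y-R|+\sum_{i>1}c_i$, we apply the polygon fact to
$|m_y-R|,c_1,\dots,c_q$ and obtain a solution with $\n'=-\n_y$.

If not, give $\n'$ also to the lobes $2,\dots,q$, which settles them. The
numbers $m_y$, $c_1$ and $R+\sum_{i>1}c_i$ are at most $T/2$, so there are
three vectors that make the total zero. Count the tokens placed on $y$ with the
first lobe, as (L3) permits. All tokens outside this set have vector $\n_y$ or
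$\n'$. By Lemma~\ref{lem:count}, applied to the other components at the chord
of the first lobe, a strict majority have vector $\n'$. Their sum has length at
least $1$, and the sum for the first lobe is its negative.
\end{proof}

\subsection{Joining the Blocks}
A block of $F$ is $2$-connected or a bridge; bridges have no free edges. For a
vertex $v$ of a block $B$, the \emph{branch} $F(B,v)$ is induced by $v$ and the
component of $F-v$ containing $B-v$. Define recursively
\begin{align*}
c(B,v)&=\max_W\Big(\sum_{w\in W}m(w,B)
 +|\{\text{free edges of $B$ avoiding }W\cup\{v\}\}|\Big),\\
m(w,B)&=\max\Big(1,\sum_{B'\ni w,\ B'\ne B}c(B',w)\Big).
\end{align*}
Here $W$ ranges over sets of cut vertices of $F$ in $B-v$. We have $c(B,v)=0$
exactly when the branch is a single \emph{pendant} edge. Put $a=\an(F)$.

\begin{lemma}\label{lem:an}
For every vertex $v$, we have $\sum_{B\ni v}c(B,v)\le a$. For every block $B$
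and every set $W$ of cut vertices in $B$, inequality~\eqref{eq:hall} holds with
$m_w=m(w,B)$ and $T=a$. In particular, $m(v,B)+c(B,v)\le a$ for cut vertices
$v\in B$.
\end{lemma}
\begin{proof}
By induction, $F(B,v)$ contains $c(B,v)$ edges avoiding $v$ such that, after
deleting the ends of any one of them, the component of $v$ meets all others.
Indeed, for $w\in W$ let $A_w$ be the union of these sets over the other
branches at $w$. If the union is empty, let $A_w$ be one pendant edge at $w$.
Take all $A_w$ and the free edges avoiding $W\cup\{v\}$.

Deleting the ends of an edge of $A_w$ leaves a component that contains
$F(B,w)-w$ and meets the rest of $A_w$. Deleting the ends of a chosen free edge
leaves the rest of $B$ connected, including $W$ and $v$. This proves the
induction step. The union over all branches at $v$ is asteroidal, and so is the
set built in the same way without reference to $v$.
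\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(2)]
Let $D_{B,v}(t)$ be the least $x$-value of a copy of $F(B,v)$ with
$\phi(v)=t$. We claim that for every non-pendant branch at a cut vertex and
every unit vector $\n$, some bounded rule on the branch makes all surviving
copies satisfy
\begin{equation}\label{eq:branch}
D_{B,v}(\phi(v))<c(B,v)\,U(\n).
\end{equation}

We first explain how to \emph{append} a bridge $e$ at a vertex $w$. Suppose
that survivors satisfy $D(\phi(w))<mU(\n)$ for some function $D$ and some
$m\ge1$. Delete an item $t$ of $e$, with end $t_w\in V_w$, if
$D(t_w)<mU(\n)\le D(t_w)+x(t)$. This rule is bounded, and survivors now satisfy
$D(\phi(w))+x(\phi(e))<mU(\n)$.

We prove~\eqref{eq:branch} by induction. For a cut vertex $w\ne v$ in $B$, let
$d_w=\sum_{B'\ni w,\,B'\ne B}D_{B',w}$. Add up~\eqref{eq:branch} over the
non-pendant branches in this sum, or start from $0<U(\n)$ if there are none.
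Then append the pendant edges one at a time. Survivors satisfy
\begin{equation}\label{eq:child}
d_w(\phi(w))<m(w,B)\,U(\n).
\end{equation}
If $B$ is a bridge, appending it gives~\eqref{eq:branch}.

Otherwise put $c=c(B,v)$ and $T=2c$. Take as terminals the vertices $w$ with
$m_w=m(w,B)$, and the vertex $v$ with $m_v=c$ and $d_v=c-D_{B,v}$. By
Lemma~\ref{lem:count}, at most $c$ free edges contain $v$,
so~\eqref{eq:hall} holds. Lemma~\ref{lem:block} gives a layout. As $v$ owns
half of the tokens, after a rotation $\n_v=-\n$ and all other vectors are $\n$.
The hypothesis of Lemma~\ref{lem:round} holds by the definition of $D_{B,v}$.
By~\eqref{eq:child}, a survivor must satisfy
$c-D_{B,v}(\phi(v))\ge c(1-U(\n))$. Up to a null event, this
is~\eqref{eq:branch}.

Now orient each edge $(B,v)$ of the block-cut tree towards $B$ if
$c(B,v)>a/2$, and towards $v$ otherwise. Take a sink.

Suppose that the sink is a block $B$. By Lemma~\ref{lem:an}, $m(w,B)<a/2$ for
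all its cut vertices. Then $B$ is not a bridge, since for a bridge $vw$ the
number $c(B,v)$ is $m(w,B)$ or $0$. Apply Lemma~\ref{lem:block} with $T=a$,
and enforce~\eqref{eq:child} at each cut vertex $w$ with the vector $\n_w$.
Every copy of $B$ extends to a copy of $F$ by cheapest branches, so
Lemma~\ref{lem:round} applies. No copy survives.

Suppose that the sink is a cut vertex $v$. Pad the positive numbers $c(B,v)$
with ones until their sum is $a$, and choose vectors by the polygon fact.
Enforce~\eqref{eq:branch} for the non-pendant branches, and use $0<U(\n)$ for
the padding. Append the pendant edges at $v$ to any one of these inequalities.
For a survivor, their sum gives a copy of $x$-value less than $a/2$, which is
impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(3)]
We prove~\eqref{eq:branch} and~\eqref{eq:child} with doubled right sides and
for any root $v$. Only the layout of a $2$-connected block changes. Place
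$c=c(B,v)$ tokens as in Lemma~\ref{lem:block}, using only the terminals other
than $v$ and the free edges avoiding $v$. Double each of them and give them the
vector $\n$. Let $v$ own $2c$ tokens with vector $-\n$, and put
$d_v=2c-D_{B,v}$. Place one of these on each free edge at $v$ and the rest on
$v$; there are enough by Lemma~\ref{lem:count}.

Let the near components be those meeting a fixed free edge at $v$. Then no far
set contains $v$. By Lemma~\ref{lem:count}, each far set holds more tokens with
vector $\n$ than with $-\n$, so (L3) holds.

Finally, combine all branches at one vertex as in~\eqref{eq:child}. By
Lemma~\ref{lem:an}, a survivor would give a copy of $x$-value less than $2a$.
\end{proof}

\section{Inapproximability Results}
\begin{theorem}\label{thm:hard}
Let $F$ have an asteroidal set of $k\ge3$ elements, in either version, and let
$\delta>0$. The covering LP has integrality gap at least $k/2$. If the UGC
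holds and $NP\not\subseteq BPP$, no polynomial time algorithm has ratio
$k/2-\delta$. In the vertex version, unit weights suffice.
\end{theorem}

So parts (1) and (2) of Theorem~\ref{thm:alg} are tight; when their ratio is
$1$, there is nothing to prove. The proof passes through the following problem,
a partite relative of the one in~\cite{GS}. A \emph{simplex instance} $\cG$
consists of sets of \emph{facets} $\cG_i\subseteq\Omega^{[k]\setminus\{i\}}$,
$i\in[k]$. A \emph{simplex} is a point $z\in\Omega^k$ whose projections
$z_{-i}$ lie in $\cG_i$ for all $i$. The task is to hit all simplices with few
facets.

\subsection{UGC-Hardness for Sparse Hypergraphs}
We need a bounded degree form of the hardness result of~\cite{GSS}. Its proof
follows~\cite{AHK,KMTV}.

\begin{lemma}\label{lem:base}
Fix $k\ge3$ and $\delta>0$. Under the UGC, a randomized polynomial time
reduction maps a 3SAT formula to a linear $k$-partite $k$-uniform hypergraph
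$H$ of bounded degree and a number $\sigma=\Theta(|V(H)|)$. With high
probability, $\tau(H)\le\sigma$ if the formula is satisfiable, and
$\tau(H)\ge(k/2-\delta)\sigma$ otherwise. Unconditionally, there are
arbitrarily large such pairs with $\tau^*(H)\le\sigma$ and
$\tau(H)\ge(k/2-\delta)\sigma$.
\end{lemma}

We use a theorem of Mossel \cite[Theorem~1.14, Proposition~1.15 and
Lemma~2.9]{M10}. Let $\eps>0$, and let $P$ be a distribution on $\{0,1\}^k$
whose support is connected under changes of single coordinates. There are
$\gamma,\kappa,d>0$, independent of $R$, such that
$\E_{P^R}\prod_i g_i\ge\gamma$ whenever all $g_i:\{0,1\}^R\to[0,1]$ have mean
at least $\eps$ and degree-$d$ influences at most $\kappa$.

\begin{proof}
Take $r$ large and then $\eps$ small. The \emph{base hypergraph} has vertices
$(i,j)$ with $i\in[k]$ and $0\le j\le r$. Their weights are $w_0=kr$ and
$w_j=1$ for $j>0$; let $W$ be the total. Its edges are the tuples $J=(j_i)$
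with $\sum_i j_i\ge kr/2$. The values $x_j=2j/(kr)$ form a fractional cover of
weight $r+1$. Every cover has weight at least $kr/2$: it contains some $(i,0)$,
or the highest levels that it omits sum to less than $kr/2$.

For an edge $J$, cover a circle of length $1$ by arcs of lengths $x_{j_i}$.
Record which arcs contain a random point, and raise each bit to $1$
independently with probability $\eps$. This gives a distribution $P_J$ whose
support is closed upwards and omits $0$. Its $i$-th marginal has mean
$p_{j_i}$, where $p_j=x_j+\eps(1-x_j)$.

Take a bipartite unique game with labels $[R]$ and value at least $1-\zeta$ or
at most $\zeta$. Create vertices $(v,i,j,y)$, where $v$ is a right vertex and
$y\in\{0,1\}^R$. The weight is $w_j\Pr[v]$ times the $p_j$-biased probability
of $y$. To draw an edge, choose a left vertex $u$, independent neighbors
$v_1,\dots,v_k$, and a uniform $J$. For each label of $u$ independently, draw
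the matching bits of $y_1,\dots,y_k$ from $P_J$. The edge is
$\{(v_i,i,j_i,y_i)\}_i$. Each vertex appears with probability at most its
weight.

If the value is at least $1-\zeta$, take the vertices for which $y$ is $1$ at
the label of $v$. They have weight at most $r+1+\eps W$ and miss at most a
$k\zeta$ fraction of the edges.

Let the value be at most $\zeta$, and let $C$ have weight at most
$(1-\eps)^2kr/2$. Let $g_{u,i,j}$ be the indicator of the complement of $C$,
averaged over the neighbors of $u$ after matching the labels. Suppose that one
of these functions has a degree-$d$ influence above $\kappa$. By convexity, a
$\kappa/2$ fraction of the neighbors of $u$ have influence at least $\kappa/2$
at the matching label. Each right vertex has at most $2dk(r+1)/\kappa$ such
labels. Choosing one at random shows that these $u$ have measure $O(\zeta)$,
which is at most $\eps/2$ for small $\zeta$.

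By Markov's inequality, $\sum_{i,j}w_j(1-\E g_{u,i,j})<(1-\eps)kr/2$ for at
least an $\eps$ fraction of the $u$. For such $u$, the pairs $(i,j)$ with
$\E g_{u,i,j}<\eps$ miss an edge $J$. By Mossel's theorem, $C$ misses at least
a fraction $\gamma'=\eps\gamma/(2(r+1)^k)$ of the edges. This number does not
depend on $\zeta$.

Now take a large polynomial $s$, and replace each vertex of weight $w$ by
$\lceil sw\rceil$ clones. Draw $\lambda s$ edges with uniformly random clones,
where $\lambda=\lceil2W/(\gamma'\eps^k)\rceil$. Consider a set of at most
$(1-\eps)^3krs/2$ clones. The vertices with more than a $1-\eps$ fraction of
their clones in it form a set $C$ as above. So it misses a drawn edge with
probability at least $\gamma'\eps^k$. By a union bound, with high probability
no such set is a cover.

A clone lies in a drawn edge with probability at most $1/s$, and a pair of
clones with probability $o(1/s)$. Hence deleting $o(s)$ edges makes the
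hypergraph linear. Delete also the at most $s$ vertices of degree above
$k\lambda$, with their edges. This lowers $\tau$ by at most $s+o(s)$. With
$\zeta$ chosen last, the claim holds for $\sigma=(r+2)s$. Sampling from the
base hypergraph in the same way gives the unconditional statement.
\end{proof}

\subsection{From Hypergraphs to Simplices}
\begin{lemma}\label{lem:lift}
Fix $k\ge3$, $D$ and $\delta>0$. Let $H=(V_1,\dots,V_k,E)$ be a linear
$k$-partite $k$-uniform hypergraph with $n$ vertices and degrees at most $D$.
In randomized polynomial time, one can construct a simplex instance $\cG$ and a
number $M$ such that, with probability tending to $1$ as $n\to\infty$,
$$|\tau(\cG)/M-\tau(H)|\le\delta n
\qquad\text{and}\qquad \tau^*(\cG)/M\le\tau^*(H)+\delta n.$$
\end{lemma}

We represent each vertex of $H$ by a product distribution on facets with a
small bias $\eta$ per coordinate. Non-edges are suppressed by an effect of
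order $\eta^3$, while the error on edges has order $\eta^4$. A similar gap
between third and fourth order in tensor powers was used in~\cite{SSTZ}.

\paragraph{The distributions.}
Let $L=\lceil C\log n\rceil$ and $\Omega=(\mathbb F_2^2)^L$. The constant $C$
is chosen after $\eta$. For each $t\in[L]$, choose $j\in\{3,\dots,k\}$ and a
subset of $V_1\cup V_2\cup V_j$ uniformly. Remove the vertices of every edge
that has three vertices in this subset, and call the result $B_t$. No edge has
three vertices in $B_t$.

If $(h_1,\dots,h_k)\in\prod_i V_i$ is not an edge, then by linearity some
triple $\{h_1,h_2,h_j\}$ lies in no edge. It lies in $B_t$ with probability at
least $2c:=2^{-3-6D}/k$. So with high probability every non-edge has three
vertices in $B_t$ for at least $cL$ values of $t$. Fix such sets.

For each $t$, with its index $j$, choose characters
$\chi_{1,t},\chi_{2,t},\chi_{j,t}$ of $(z_1(t),\dots,z_k(t))$ with product $1$,
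such that $\chi_{i,t}$ is trivial in $z_i$ and nontrivial in every other
variable. To do so, use the three nontrivial characters of $\mathbb F_2^2$ on
each variable outside $\{1,2,j\}$, and one of them twice on each variable
inside.

A \emph{configuration} is a set of $\Omega$-valued variables, at most two of
each type $i\in[k]$. An \emph{$i$-face} consists of one variable of every type
except $i$. It may be \emph{marked} by a vertex of $V_i$. The configuration has
the following density with respect to the uniform measure:
$$\prod_{t\in[L]}\Big(1-\eta\sum_{\substack{\text{$i$-faces $S$ with}\\
\text{a mark in }B_t}}\chi_{i,t}(z_S)\Big).$$
Two properties will be used.
\begin{itemize}
\item[(P1)] Integrating out a variable gives the configuration without that
variable and without the faces containing it.
\item[(P2)] Given all other variables, any two variables have maximal
correlation $O_k(\eta)$. So functions of them that are bounded by $1$ have
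conditional covariance $O_k(\eta)$.
\end{itemize}
For (P2), note that the conditional law is a product over $t$ of laws with
density $1+O_k(\eta)$. The maximal correlation of a product is the largest
maximal correlation of a factor~\cite{W75}.

Write $\mu_h$ for the law of one face marked $h$. Write $\mu_e$ for the law of
$k$ variables whose faces are marked by the vertices of an edge $e$. Their
densities are $\nu_h$ and $\nu_e$. Expectations without a subscript are uniform
unless a configuration is specified. The sign $\approx$ hides an error that
tends to $0$ with $\eta$, uniformly in $H$, $L$ and the functions involved.

\begin{lemma}\label{lem:mark}
Let $S=\{v_1,\dots,v_{k-1}\}$ be a marked face whose variables are the only
ones of their types. Let $g_l$ take values in $[0,1]$ and not depend on $v_l$.
Removing the mark of $S$ changes the expectation of $\prod_l g_l$ by
$\approx0$.
\end{lemma}
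\begin{proof}
Double the variables $v_1,\dots,v_j$. Each $\alpha\in\{0,1\}^j$ selects a copy
$z^\alpha$ of the original variables. Mark all copies of the faces other than
$S$ as before. For $A\subseteq\{0,1\}^j$, let $\E_A$ refer to the configuration
in which $S^\alpha$ is marked exactly when $\alpha\in A$. Put
$$\Delta_j=\sum_A(-1)^{|A|}\,\E_A\prod_\alpha\prod_{l>j}g_l(z^\alpha).$$
We have to bound $|\Delta_0|$, and we know that $\Delta_{k-1}=0$.

Let $y$ consist of all variables except $v_{j+1}$. By (P1), its law does not
depend on $A$. The factors with $l=j+1$ depend only on $y$. Let $Q$ be the
product of the other factors. Cauchy--Schwarz gives
$$\Delta_j^2\le\sum_{A,A'}(-1)^{|A|+|A'|}\,
\E_y\big[\E_A(Q\mid y)\,\E_{A'}(Q\mid y)\big].$$
By (P1) and (P2), the term for $(A,A')$ is within $O_k(\eta)$ of the term of
$\Delta_{j+1}$ for $(A\times\{0\})\cup(A'\times\{1\})$. Thus
$\Delta_j^2\le\Delta_{j+1}+O_k(\eta)$.
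\end{proof}

The next lemma adapts the weak regularity and densification arguments of
Conlon, Fox and Zhao~\cite{CFZ}.

\begin{lemma}\label{lem:model}
For every $h\in V_i$ and $f:\Omega^{[k]\setminus\{i\}}\to[0,1]$, there is a
$[0,1]$-valued \emph{model} $\tilde f$ with $\E_{\mu_h}f\approx\E\tilde f$ such
that the following holds. For every edge $e=(h_i)$ and all functions $f_i$,
with models $\tilde f_i$ for $h_i$,
$$\E_{\mu_e}\prod_i f_i(z_{-i})\approx\E\prod_i\tilde f_i(z_{-i}).$$
\end{lemma}
\begin{proof}
A \emph{cut function} on a face is a product of $[0,1]$-valued functions, each
ignoring one of its variables. If the factors are indicators, it is a
\emph{cut set}. Cut functions are averages of cut sets. By
Lemma~\ref{lem:mark}, a cut set has nearly the same measure under $\mu_h$ as
under the uniform measure.

Start with the trivial partition, and let $\tilde f$ be the conditional
$\mu_h$-expectation of $f$. While some cut set $g$ has
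$|\E_{\mu_h}(f-\tilde f)g|>\theta$, refine the partition by the factors of $g$.
Each step raises $\E_{\mu_h}\tilde f^2$ by at least $\theta^2$. We end with at
most $2^{k/\theta^2}$ parts, all of them cut sets. Intersections of cut sets
are cut sets. Letting $\theta$ tend to $0$ slowly with $\eta$, we obtain
\begin{equation}\label{eq:cut}
\E_{\mu_h}fg\approx\E\tilde fg\qquad\text{for all cut functions }g.
\end{equation}

We prove the product formula by induction on the number of marks, allowing
unmarked faces, on which $\tilde f_i=f_i$. Without marks it is trivial. Let the
first face be marked $h$. Let $Q(z_{-1})$ be the conditional expectation of
$\prod_{i>1}f_i$, and let $Q^\circ$ be the same after removing that mark. Let
$\tilde Q$ be the uniform average of $\prod_{i>1}\tilde f_i$ over $z_1$.

By induction, $\E gQ^\circ\approx\E g\tilde Q$ for \emph{every}
$[0,1]$-valued function $g(z_{-1})$. Hence $\E|Q^\circ-\tilde Q|\approx0$. We
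claim that
$$\E_{\mu_h}(Q-\tilde Q)^2\approx\E(Q^\circ-\tilde Q)^2\approx0.$$
Expand both squares. By (P1) and (P2), each term is, up to $O_k(\eta)$, an
expectation in a configuration with $z_1$ doubled. A copy of $z_1$ that stands
for $\tilde Q$ lies only in unmarked faces. Corresponding terms differ only in
the mark on $z_{-1}$, and each factor ignores a variable of that face. So
Lemma~\ref{lem:mark} proves the claim.

Finally, $\tilde Q$ is an average of cut functions. By~\eqref{eq:cut},
$\E_{\mu_h}f_1Q\approx\E_{\mu_h}f_1\tilde Q\approx\E\tilde f_1\tilde Q$.
\end{proof}

We also need a weighted container lemma. Its choice of fingerprints follows an
idea of Campos and Samotij~\cite{CS}.

\begin{lemma}\label{lem:cont}
Let $\mu$ be a probability measure on the edges of a linear $k$-uniform
hypergraph with vertex set $\mathcal U$, and let $m>0$. Suppose that
$\pi(v):=m\,\mu(\{z:v\in z\})\le\frac12$ for all $v$. Call an edge $z$
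\emph{typical} if $m\mu(z)\le\prod_{v\in z}\pi(v)$. For $0<\beta<1$, there are
at most $(|\mathcal U|+1)^{2km/\beta}$ \emph{containers} such that every
independent set lies in one of them, and the typical edges inside each
container have measure at most $2k\sqrt\beta$.
\end{lemma}
\begin{proof}
Let $X$ contain each $v$ independently with probability $\pi(v)$, and let
$q(A)$ be the probability that $A\cup X$ is independent. Given an independent
set $I$, take a maximal $A\subseteq I$ with $q(A)\le(1-\beta)^{|A|}$. Since
$q(A)\ge\Pr[X=\emptyset]\ge e^{-2km}$, we have $|A|\le2km/\beta$. By
maximality, $I$ lies in the container
$Z=\{v:q(A\cup\{v\})>(1-\beta)q(A)\}$.

Let $Y$ have the law of $X$ conditioned on $A\cup X$ being independent. Given
all other coordinates, $v\in Y$ has probability $\pi(v)$ or $0$. So we can
couple $Y\subseteq X$. For $v\in Z$, we have
$\Pr[v\in Y]=\pi(v)q(A\cup\{v\})/q(A)\ge(1-\beta)\pi(v)$. Thus
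$(X\setminus Y)\cap Z$ covers the edges inside $X\cap Z$, and its expected size
is at most $\beta km$.

Let the typical edges inside $Z$ have measure $b$. Keep each typical edge $z$
inside $X\cap Z$ with probability $\sqrt\beta\,m\mu(z)/\prod_{v\in z}\pi(v)$.
In expectation, $\sqrt\beta\,mb$ edges are kept. By linearity, the expected
number of intersecting pairs is at most $\sum_v\beta\pi(v)=\beta km$. A
matching is no larger than a cover, so $\sqrt\beta\,mb-\beta km\le\beta km$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Put $\gamma=\delta/2$, where we may assume $\delta<1$, and choose
$\xi\ll\delta\gamma^k/D$. Choose $\eta<c/16$ small enough that the errors in
Lemma~\ref{lem:model} are at most $\xi$. Put
$$N=4^L,\qquad K=e^{c\eta^3L/2},\qquad p=(K/N)^{1/(k-1)},\qquad M=pN^{k-1}.$$
Select each pair $(h,u)$, with $h\in V_i$ and
$u\in\Omega^{[k]\setminus\{i\}}$, independently with probability
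$p\nu_h(u)=M\mu_h(u)$. For small $\eta$, this is at most $2^{-L/k}$. The facets
of $\cG$ are the $u$ that occur in selected pairs, and we call $h$ a
\emph{label} of $u$. With high probability, each label occurs $(1+o(1))M$
times, and only $o(M)$ selected pairs share their facet with another one.

\emph{Upper bounds.} For a non-edge $(h_i)$, the expected number of simplices
with these labels is
$$p^kN^k\,\E\prod_i\nu_{h_i}\le MK(1-\eta^3)^{cL}\le M/K.$$
For large $C$, there are thus $o(M)$ such simplices in total with high
probability. Hit each of them by one facet. A cover of $H$, integral or
fractional, hits all other simplices through the labels. This proves both upper
bounds.

\emph{Lower bound.} For an edge $e=(h_i)$, consider the hypergraph on all pairs
$(h_i,u)$ with the edges $\{(h_i,z_{-i})\}_i$, $z\in\Omega^k$. It is linear,
since two facets determine $z$. Apply Lemma~\ref{lem:cont} with $\mu_e$, with
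$m=MK^{-1/(2k-2)}$, and with $2k\sqrt\beta=\xi$. A point is typical exactly
when $\nu_e/\prod_i\nu_{h_i}\le\sqrt K$.

The $t$-th factors of $\nu_e$ and $\prod_i\nu_{h_i}$ are equal, or they are the
probability densities $1-\eta\chi-\eta\chi'$ and $(1-\eta\chi)(1-\eta\chi')$,
which differ by $\pm\eta^2$. Hence
$$\E_{\mu_e}\Big[\nu_e\Big/\prod_i\nu_{h_i}\Big]\le(1+2\eta^4)^L=o(\sqrt K),$$
and the atypical points have measure $o(1)$.

Take a minimum cover of $\cG$. The selected pairs whose facets are not in it
are independent in each of these hypergraphs. Choose a container for each $e$.
Let $f_h(u)=1$ if $(h,u)$ lies in the containers of all $e\ni h$, and
$f_h(u)=0$ otherwise. Then $\E_{\mu_e}\prod_{h\in e}f_h\le2\xi$, and the cover
contains the facet of every selected pair with $f_h(u)=0$.

There are only $\exp(O(Lmn))=\exp(o(Mn))$ possible families $(f_h)$, and this
list does not depend on the selection. By Chernoff's bound and a union bound,
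with high probability
$$\tau(\cG)/M\ \ge\ \sum_h(1-\E_{\mu_h}f_h)-2\xi n
\ \ge\ \sum_h(1-\E\tilde f_h)-3\xi n.$$

Now pick a uniform $z\in\Omega^k$. Take all $h\in V_i$ with
$\tilde f_h(z_{-i})<\gamma$, and add one vertex of every edge that they miss.
By Lemma~\ref{lem:model}, an edge is missed with probability at most
$3\xi/\gamma^k$. Therefore
$$\tau(H)\le\frac{\tau(\cG)/M+3\xi n}{1-\gamma}+\frac{3\xi Dn}{\gamma^k}.$$
As $\tau(H)\le n$, this gives $\tau(\cG)/M\ge\tau(H)-\delta n$.
\end{proof}

\subsection{From Simplices to Patterns}
The last step extends the triad reduction of~\cite{FGIM} to $k$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Lemmas~\ref{lem:base} and~\ref{lem:lift} give the integrality gap and the
hardness for simplex instances. Let $e_1,\dots,e_k$ be asteroidal, and let
$C_i$ be the component of $F-V(e_i)$ that meets all other $e_j$. Given $\cG$,
let $V_v$ consist of all tuples $(z_i)_{i:\,v\in C_i}$ over $\Omega$. For each
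edge of $F$, include all choices of tuples that agree on common coordinates.
Since each $C_i$ is connected, the copies of $F$ correspond to the points of
$\Omega^k$.

The element $e_j$ meets $C_i$ exactly when $i\ne j$. So its items correspond to
the points of $\Omega^{[k]\setminus\{j\}}$. Keep only those in $\cG_j$, with
weight $1$. Give the items of all other elements the weight
$1+\sum_j|\cG_j|$. The copies are now the simplices. Hence
$\tau(G)=\tau(\cG)$ and $\tau^*(G)\le\tau^*(\cG)$. In the vertex version, a
vertex of weight $w$ can be replaced by $w$ clones.
\end{proof}

Finally, we show that the condition on triangles cannot be dropped.

\begin{theorem}
For $q\ge4$, let $F_q$ be the star $K_{1,q}$ with a triangle attached at each
leaf. Then $\an(F_q)=q$. If the UGC holds and $NP\not\subseteq BPP$, then for
every $\delta>0$, $F_q$-Edge Deletion has no polynomial time algorithm with
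ratio $3q/4-\delta$.
\end{theorem}
\begin{proof}
An \emph{arm} is a triangle together with its star edge. Suppose that an
asteroidal set has two edges in one arm. Deleting the ends of one of them cuts
the other off from all other arms, so the set lies in that arm. Hence
$\an(F_q)\le q$, and the triangle edges opposite to the leaves attain this
bound.

From one formula, construct a $q$-partite hypergraph $H$ by
Lemma~\ref{lem:base} and an instance $\Gamma$ of $K_3$-Edge Deletion by the
proof of Theorem~\ref{thm:hard}. For every vertex $h$ in the $i$-th part of
$H$, put a separate copy $\Gamma_h$ into the classes of the $i$-th triangle.
For every edge of $H$, create a center vertex. Join it by edges of prohibitive
weight to the whole leaf class of $\Gamma_h$, for each $h$ in that edge. A set
of edges of the $\Gamma_h$ is a solution exactly when the $h$ for which
$\Gamma_h$ loses all its triangles cover $H$. So the optimum is
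$\tau(H)\tau(\Gamma)$, and the gaps $q/2$ and $3/2$ multiply.
\end{proof}

\section{Further Research}
The exact ratio for edge deletion remains open when a cut vertex lies on a
triangle, already for a chain of triangles. We do not know whether it always
equals the integrality gap of the covering LP. It is also natural to ask for
deterministic reductions, and for the edge version with unit weights.

\end{document}
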